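\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\St}{\mathbb S}
\newcommand{\A}{\mathscr A}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\Loss}{\mathcal E}
\newcommand{\Sh}{\mathsf T}
\newcommand{\e}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Second-Order Abelian and Ces\`aro Limits for Two-Sided Singular Control in Any Dimension}
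\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harvesting and seeding of interacting species, and reversible investment in several goods, lead to two-sided singular control problems on an orthant. Let $\lambda_0$ be the optimal long-term average reward, $V_T$ the value with horizon $T$, and $\hat V_r$ the value with discount rate $r$. We prove that $V_T-\lambda_0T$ converges uniformly as $T\to\infty$, in every dimension and without concavity or shape conditions. The data are continuous and satisfy boundary and growth conditions, and the noise is locally Lipschitz and nondegenerate in the positive coordinates. Under linear dissipativity, $\hat V_r-\lambda_0/r$ converges too, even if the noise degenerates. Suppose that all these conditions hold and the coefficients are locally Lipschitz. Then, for a generic continuous running reward, $V_T-\lambda_0T$ converges exponentially fast, and the law of the state under every optimal policy is close to one fixed distribution at most times. An example in which the noise vanishes on a circle shows that $V_T-\lambda_0T$ can oscillate without nondegeneracy. The main tool is a nonlinear zero--two law.

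\medskip\noindent{\bf Key Words.} Ergodic singular control, large-time behavior, vanishing discount, zero--two law, turnpike.

\medskip\noindent{\bf 2020 Mathematics Subject Classification.} 93E20, 35B40, 49L20, 60J70.
\end{abstract}

\section{Introduction}

A manager who can both harvest and restock a population, or both sell and buy capital, controls a diffusion by a process of bounded variation. Downward moves earn a price $c_1$, and upward moves cost a higher price $c_2$. The outcome can be judged over a horizon $T$, with a discount rate $r$, or by its long-term average. Kunwai, Xi, Yin and Zhu \cite{KXYZ} study how the three values $V_T$, $\hat V_r$ and $\lambda_0$ are related. They consider a one-dimensional diffusion and assume, among other things, that each discounted problem has a $C^2$ value function of two-barrier type. They obtain the Abelian and Ces\`aro limits
\begin{equation}\label{e:first}
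\lambda_0=\lim_{r\downarrow0}r\hat V_r(x)=\lim_{T\to\infty}V_T(x)/T .
\end{equation}

The applications call for more in two respects. First, they involve several interacting stocks \cite{HTPY,HT}. Scale and speed measures are then unavailable, and predation or an Allee effect can destroy concavity. Second, \eqref{e:first} is insensitive to the initial stock and to every decision taken over a bounded period. That information is in the next term. One wants to know whether $V_T-\lambda_0T$ settles down, so that a manager can act well without knowing a distant horizon. The alternative is that the best use of the resource is a cycle whose phase must be tuned to the final date.

We show that nondegenerate noise excludes this alternative. Under the growth condition at infinity used in \cite{KXYZ}, with continuous data and noise that is locally Lipschitz and nondegenerate for the species present,
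\[
V_T(x)=\lambda_0T+c_1\cdot x+v(x)+o(1)
\]
uniformly on the closed orthant, in any dimension (Theorem \ref{t:cesaro}). Optimal policies may drive species to extinction and reintroduce them. Under a linear dissipativity condition we prove the corresponding expansion of $\hat V_r$ (Theorem \ref{t:abel}). Under both sets of conditions, with locally Lipschitz coefficients, we obtain an exponential rate and a turnpike theorem for generic rewards (Theorem \ref{t:generic}).

Limits of the form \eqref{e:first} in dimension one go back to Karatzas \cite{Kar}; see also \cite{Wee,AH}. Saarinen \cite{Saa} recently proved the Abelian limit for one-sided control without assuming that barriers are optimal. In several dimensions, Menaldi, Robin and Taksar \cite{MRT} and Hynd \cite{Hynd} treat the ergodic problem for Gaussian dynamics and convex costs by the vanishing discount method. Calvia, Cannerozzi and Ferrari \cite{CCF} characterize optimal policies in models with one controlled coordinate. We know of no published result on the convergence of $V_T-\lambda_0T$ for nonconvex singular control in several dimensions.

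For finite Markov decision processes, this convergence is a matter of aperiodicity \cite{SF}. For Hamilton--Jacobi--Bellman (HJB) equations it is usually derived from the strong maximum principle \cite{BS}, from strict convexity of the Hamiltonian \cite{Fathi,CGMT}, or from a combination of such conditions \cite{LN}. Neither is available here. The Hamiltonian is a gradient constraint. The strong maximum principle fails because reflection can confine the state to either of two disjoint regions. Convergence of the whole discounted family was proved for convex Hamilton--Jacobi and Bellman equations in \cite{DFIZ,IMT}, using Mather measures.

Our argument compares the value function with its own time translates. Put
\[
M_\infty(\Delta)=\lim_{T\to\infty}\ \sup_x|V_{T+\Delta}(x)-V_T(x)-\lambda_0\Delta| .
\]
A control of bounded variation cannot cancel Brownian noise, so the laws of the state at nearby times overlap, uniformly over good policies. On the overlap we exchange the two times. This shows that $M_\infty$ is \emph{convex}. It is also bounded and zero at the origin, so it vanishes. Near the boundary the noise fades and the uniform overlap estimate is lost. A pigeonhole argument over $d+1$ scales gives an approximate overlap that is accurate enough. The method is a nonlinear form of the zero--two law \cite{OS} and of the Ornstein--Mineka coupling of random walks \cite{Lin}. The overlap comes from the one-step Gaussian approximation of Fournier and Printems \cite{FP}; see also \cite{DR,Kry}. The genericity argument follows an idea of Ma\~n\'e \cite{Mane}.

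Section \ref{s:form} states the results, and Section \ref{s:prelim} contains the basic estimates. The two expansions are proved in Sections \ref{s:abel} and \ref{s:cesaro}. Section \ref{s:rate} treats rates, the turnpike property and genericity. Section \ref{s:models} gives models and the counterexample.

\section{Formulation and Main Results}\label{s:form}

Let $\St=[0,\infty)^d$ and $\St^\circ=(0,\infty)^d$. Fix $c_1,c_2\in\R^d$ with $0<c_1<c_2$ in each coordinate. The state obeys
\begin{equation}\label{e:sde}
\dd X(t)=\mu(X(t))\,\dd t+\sigma(X(t))\,\dd W(t)+\dd\xi(t)-\dd\eta(t),\qquad X(0-)=x .
\end{equation}
A \emph{policy} $\vphi\in\A_x$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$, and adapted c\`adl\`ag processes $X,\xi,\eta$ that satisfy \eqref{e:sde}. We require that $X$ takes values in $\St$, that $\xi,\eta$ are componentwise nondecreasing with $\xi(0-)=\eta(0-)=0$, and that $\E|\xi(T)|$ grows at most polynomially. Given a running reward $h$, set
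\begin{align*}
J_T(\vphi)&=\E\Big[\int_0^Th(X(t))\,\dd t+c_1\cdot\eta(T)-c_2\cdot\xi(T)\Big],\\
V_T(x)&=\sup_{\vphi\in\A_x}J_T(\vphi),\qquad\quad
\lambda_0=\sup_{\vphi\in\A_x}\liminf_{T\to\infty}\frac{J_T(\vphi)}T,\\
\hat V_r(x)&=\sup_{\vphi\in\A_x}\E\int_{[0,\infty)}e^{-rt}\big[h(X(t))\,\dd t+c_1\cdot\dd\eta(t)-c_2\cdot\dd\xi(t)\big].
\end{align*}
Since initial jumps are allowed, $\lambda_0$ is independent of $x$. Write
\[
\pi=h+c_1\cdot\mu,\qquad \ell(x)=c_1\cdot x,\qquad \kappa=c_2-c_1,
\]
and let $\sigma_i$ be the $i$th row of $\sigma$. The symbol $\|\cdot\|$ denotes the supremum norm of a function or the total variation norm of a measure, and $\osc g=\sup g-\inf g$. The first assumption is always in force.

\begin{assumption}\label{a:basic}
The functions $\mu,\sigma,h$ are continuous on $\St$, $h$ is bounded below, and $|\sigma(x)|\le C(1+|x|)$. If $x_i=0$, then $\mu_i(x)\ge0$ and $\sigma_i(x)=0$. Finally,
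\begin{equation}\label{e:growth}
\limsup_{|x|\to\infty}\pi(x)<\pi(0).
\end{equation}
\end{assumption}

\begin{assumption}\label{a:noise}
Each row $\sigma_i$ is locally Lipschitz on $\{x\in\St:x_i>0\}$. For every $x\in\St$, the rows $\sigma_i(x)$ with $x_i>0$ are linearly independent.
\end{assumption}

\begin{assumption}\label{a:diss}
$\limsup_{|x|\to\infty}\pi(x)/|x|<0$.
\end{assumption}

If $h\ge0$, then $\pi(0)\ge0$, so \eqref{e:growth} follows from the condition $\lim_{x\to\infty}\pi(x)<0$ of \cite{KXYZ}. Assumption \ref{a:noise} allows both environmental noise of size $x_i$ and demographic noise of size $\sqrt{x_i}$.

The ergodic HJB equation is, formally,
\[
\max\Big\{\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2u)+\mu\cdot\nabla u+h-\lambda_0,\ \max_i(c_{1,i}-\partial_iu),\ \max_i(\partial_iu-c_{2,i})\Big\}=0 .
\]
We work with its dynamic programming form
\begin{equation}\label{e:erg}
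u(x)+\lambda_0t=\sup_{\vphi\in\A_x}\big\{J_t(\vphi)+\E u(X(t))\big\},\qquad x\in\St,\ t\ge0 .
\end{equation}

\begin{theorem}\label{t:cesaro}
Let Assumptions \ref{a:basic} and \ref{a:noise} hold.
\begin{itemize}
\item[(i)] There is a bounded Lipschitz function $v$ such that $\ell+v$ solves \eqref{e:erg} and
\[
\lim_{T\to\infty}\|V_T-\lambda_0T-\ell-v\|=0 .
\]
\item[(ii)] For each $\e>0$ there are $N<\infty$ and, for each $x$, a policy $\vphi\in\A_x$ such that
\[
J_{T-N}(\vphi)+\E V_N(X(T-N))\ge V_T(x)-\e\qquad\text{for all }T\ge N .
\]
If Assumption \ref{a:diss} also holds, then $\sup_T|J_T(\vphi)-\lambda_0T|<\infty$. In particular, $\vphi$ is then optimal for the long-term average.
\end{itemize}
\end{theorem}

By (ii), a manager who learns the horizon only $N$ units of time before it arrives need lose only about $\e$ in total reward.

\begin{theorem}\label{t:abel}
Let Assumptions \ref{a:basic} and \ref{a:diss} hold. As $r\downarrow0$, the function $\hat V_r-\lambda_0/r-\ell$ converges locally uniformly on $\St$ to a bounded Lipschitz function $w$, and $\ell+w$ solves \eqref{e:erg}.
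\end{theorem}

Call a sequence $(\vphi_n,T_n)$ with $\vphi_n\in\A_{x_n}$ \emph{asymptotically optimal} if $T_n\to\infty$ and $V_{T_n}(x_n)-J_{T_n}(\vphi_n)=o(T_n)$. Let $\M$ be the set of weak limits, along such sequences, of the occupation measures
\[
m_{\vphi,T}=\frac1T\int_0^T\PP(X(t)\in\cdot\,)\,\dd t .
\]
Under Assumption \ref{a:diss}, $\M$ is a nonempty set of probability measures (see Lemma \ref{l:regret}). Let $C_0(\St)$ be the space of continuous functions on $\St$ that vanish at infinity, with the supremum norm.

\begin{theorem}\label{t:generic}
Let Assumptions \ref{a:basic}--\ref{a:diss} hold.
\begin{itemize}
\item[(i)] Suppose that
\begin{equation}\label{e:overlap}
(m\wedge m')(\St^\circ)>0\qquad\text{for all }m,m'\in\M .
\end{equation}
Then $\|V_T-\lambda_0T-\ell-v\|\le Ce^{-\beta T}$ for some $C,\beta>0$. Moreover $\osc(\hat V_r-\ell-v)=O(r)$ as $r\downarrow0$, so $w-v$ is constant.
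\item[(ii)] Suppose that
\begin{equation}\label{e:unique}
\M=\{m\}\quad\text{and}\quad m(\St^\circ)=1 .
\end{equation}
Then the state processes $X_n$ of every asymptotically optimal sequence satisfy
\[
\lim_{n\to\infty}\frac1{T_n}\int_0^{T_n}\big\|\PP(X_n(t)\in\cdot\,)-m\big\|\,\dd t=0 .
\]
\item[(iii)] Suppose that $\mu$ and $\sigma$ are locally Lipschitz on $\St$, and replace $h$ by $h+f$. Then \eqref{e:overlap} holds for $f$ in an open dense subset of $C_0(\St)$, and \eqref{e:unique} holds for $f$ in a dense $G_\delta$ subset.
\end{itemize}
\end{theorem}

\begin{rem}
In (ii) the norm is inside the time integral. Thus, for generic rewards, a policy under which the law of the state is periodic and nonconstant cannot be optimal for the long-term average. Theorems \ref{t:cesaro} and \ref{t:abel} do not assume that the solution of \eqref{e:erg} is unique up to constants, and they assert no rate. We make no claim about the shape of the free boundary.
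\end{rem}

\section{Preliminary Results}\label{s:prelim}

Constants $C$ do not depend on the policy, the initial state or the horizon. To \emph{rest} means to hold $X$ at $0$ by $\dd\eta=\mu(0)\,\dd t$, which earns $\pi(0)$ per unit time. By \eqref{e:growth}, we can fix $b\ge1$ and $\e_0>0$ such that $\pi\le\pi(0)-\e_0$ outside $D=[0,b]^d$. Put $\bar\pi=\sup\pi$, $\bar\kappa=\sum_i\kappa_i$ and $B=b\bar\kappa$.

\begin{lemma}\label{l:identity}
Every policy satisfies $\E\sup_{t\le T}|X(t)|<\infty$ and
\begin{equation}\label{e:identity}
J_T(\vphi)=\ell(x)-\E\ell(X(T))+\E\Big[\int_0^T\pi(X(t))\,\dd t-\kappa\cdot\xi(T)\Big].
\end{equation}
All the expectations involved grow at most polynomially in $T$.
\end{lemma}

\begin{proof}
The function $c_1\cdot\mu=\pi-h$ is bounded above by a constant $C_1$, and
\[
\ell(X(t))+c_1\cdot\eta(t)+\int_0^t(C_1-c_1\cdot\mu(X))\,\dd s
=\ell(x)+C_1t+c_1\cdot\xi(t)+\int_0^tc_1^\top\sigma(X)\,\dd W .
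\]
The three terms on the left are nonnegative. Localization and the Burkholder--Davis--Gundy inequality, applied on successive short intervals, give $\E\sup_{t\le T}\ell(X(t))<\infty$. So the stochastic integral is a martingale, and the three terms have polynomially bounded means. Taking expectations and using $\inf h\le h\le\bar\pi-c_1\cdot\mu$ gives \eqref{e:identity} and the growth of its terms.
\end{proof}

In particular, $\pi(0)\le\lambda_0\le\bar\pi$. Let $\K$ be the set of bounded functions $g$ on $\St$ with $g(x)-g(y)\le\kappa\cdot(x-y)^+$ for all $x,y$. Define
\[
R_\vphi(t)=\E\Big[\int_0^t(\pi(X(s))-\lambda_0)\,\dd s-\kappa\cdot\xi(t)\Big],\qquad
S_tg(x)=\sup_{\vphi\in\A_x}\big\{R_\vphi(t)+\E g(X(t))\big\}.
\]
In this accounting, harvesting is free and a jump from $y$ to $x$ costs $\kappa\cdot(x-y)^+$. Hence $S_t$ maps $\K$ into itself. It is monotone and commutes with the addition of constants, so it is nonexpansive. Since everything can be harvested at time $t$, \eqref{e:identity} gives
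\[
v_t:=S_t0=V_t-\lambda_0t-\ell .
\]
For $g\in\K$, the function $\ell+g$ solves \eqref{e:erg} exactly when $S_tg=g$ for all $t$.

We use the dynamic programming principle in the following form: $S_{t+s}=S_tS_s$ on $\K$, and for every $\vphi\in\A_x$,
\begin{equation}\label{e:dpp}
s\mapsto R_\vphi(s)+\E\,S_{t-s}g(X(s))\quad\text{is nonincreasing on $[0,t]$ and at most }S_tg(x).
\end{equation}
This is standard (cf.\ \cite{HS}), and here it needs no measurable selection. Conditioning on the past at time $s$ turns the remainder of a policy into a policy from $X(s)$. Conversely, at time $s$ one can harvest down to a point of a fine finite grid, or to $0$ if $X(s)$ is outside a large box, and then follow a nearly optimal policy from that point. The error is small because the value functions are bounded and Lipschitz. The same argument applies with discounting or with a time-dependent running reward.

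\begin{lemma}\label{l:bounded}
For all $t,s\ge0$, we have $\|v_t\|\le B$ and $\|v_{t+s}-v_t\|\le Cs$.
\end{lemma}

\begin{proof}
Given a policy from $x$, let $\tau$ be the first time at which $X\in D$. Starting from $0$, one can rest until $\tau$, buy $X(\tau)$, and then imitate the given policy. Since $\pi\le\pi(0)$ outside $D$, this lowers $R(t)$ by at most $B$. Thus $v_t(0)\le v_t\le v_t(0)+B$.

Take $\vphi\in\A_0$, harvest everything at time $t>0$, and repeat independently. The long-term average reward is $\lambda_0+R_\vphi(t)/t$, so $v_t(0)\le0$. On the other hand, $\sup v_{nt}\le n\sup v_t$. Hence every policy has $J_{nt}\le\lambda_0nt+\ell(x)+n\sup v_t$, which forces $\sup v_t\ge0$. This proves the first bound. For the second, $(\pi(0)-\lambda_0)s\le v_s\le(\bar\pi-\lambda_0)s$ and $\|S_tv_s-S_t0\|\le\|v_s\|$.
\end{proof}

Consequently, up to a final harvest that does not change $m_{\vphi_n,T_n}$, asymptotic optimality means that $R_{\vphi_n}(T_n)=o(T_n)$.

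\begin{lemma}\label{l:regret}
Suppose that $R_\vphi(L)\ge-K$, where $K\ge0$. Then $\E|\xi(L)|\le C(K+L)$. Under Assumption \ref{a:diss}, also $\E\int_0^L|X|\,\dd t\le C(K+L)$. There is $p>0$, depending only on the data, such that $m_{\vphi,L}(D)\ge p$ if $L\ge2K/\e_0$.
\end{lemma}

\begin{proof}
The first two bounds follow from
$\kappa\cdot\E\xi(L)+\E\int_0^L(\bar\pi-\pi(X))\,\dd t\le K+(\bar\pi-\lambda_0)L$.
The third follows from
$-\e_0/2\le R_\vphi(L)/L\le(\bar\pi-\lambda_0+\e_0)\,m_{\vphi,L}(D)-\e_0$.
\end{proof}

For $L\ge1$, define the space-time occupation measure
\[
Q(\dd s,\dd y)=L^{-1}\mathbf 1_{[0,L]}(s)\,\PP(X(s)\in\dd y)\,\dd s .
\]
Call a policy \emph{$L$-good} if $R_\vphi(L)\ge-B_1$, where $B_1=4B+3$. By an \emph{orbit} we mean a family $g_t=S_tg$ with $g\in\K$ and $\|g\|\le B+1$. Orbits satisfy $\|g_t\|\le2B+1$.

\begin{lemma}\label{l:compare}
Let $(g_t)$ and $(g_t')$ be orbits, $t,t'\ge L$, $x\in\St$ and $0<\e\le1$. There is an $L$-good policy in $\A_x$ for which
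\begin{equation}\label{e:compare}
g_t(x)-g'_{t'}(x)\le\e+\int\big[g_{t-s}(y)-g'_{t'-s}(y)\big]\,Q(\dd s,\dd y).
\end{equation}
\end{lemma}

\begin{proof}
Take a policy that is $\e$-optimal for $S_Lg_{t-L}(x)$. It is $L$-good. For $s\le L$, \eqref{e:dpp} gives
\[
g_t(x)-\e\le R_\vphi(s)+\E g_{t-s}(X(s)),\qquad g'_{t'}(x)\ge R_\vphi(s)+\E g'_{t'-s}(X(s)).
\]
Subtract and average over $s$.
\end{proof}

The next two lemmas hold for every policy and every $L\ge1$. Put $\Gamma=1+\E|\xi(L)|/L$.

\begin{lemma}\label{l:incr}
If $\psi\in C_c^2(\R^d)$, then $\dd\psi(X)=\nabla\psi(X)^\top\sigma(X)\,\dd W+\dd A$, where the expected variation of $A$ on $(0,L]$ is at most $C_\psi\Gamma L$. If $F$ is Lipschitz with compact support in $\St$, then
\begin{equation}\label{e:incr}
\frac1L\int_a^L\E|F(X(s))-F(X(s-a))|^2\,\dd s\le C_F\Gamma a,\qquad0<a\le1 .
\end{equation}
\end{lemma}

\begin{proof}
By adding a suitable function of $x_1+\dots+x_d$, write $\psi$ on $\St$ as a difference of two $C^2$ functions that are nondecreasing in each variable and constant outside a compact set. For each of them, It\^o's formula shows that the positive variation of the finite variation part is at most $C(L+|\xi(L)|)$. The expected total increment of that part is bounded by the oscillation of the function. This bounds the negative variation as well.

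Choose $\chi\in C_c^\infty(\R^d)$ equal to $1$ on $\supp F$, and let $\Psi(x)=(\chi(x),\chi(x)x)$. Then $|F(x)-F(y)|\le C|\Psi(x)-\Psi(y)|$. Indeed, we may assume that $x\in\supp F$. The bound is clear if $\chi(y)\le\frac12$, and otherwise it follows from
\[
\chi(y)(x-y)=(x-\chi(y)y)-(1-\chi(y))x .
\]
Apply the first assertion to $\Psi$. Since $F$ is bounded, the integrand in \eqref{e:incr} is at most $Ca+C\,\E|A(s)-A(s-a)|$. Integrating in $s$ gives \eqref{e:incr}.
\end{proof}

For $I\subset\{1,\dots,d\}$, write $y_I=(y_i)_{i\in I}$. An \emph{$I$-cutoff} is a Lipschitz function $\zeta:\St\to[0,1]$ with compact support in $\{y\in\St:y_i>0\text{ for }i\in I\}$. When $I=\{1,\dots,d\}$ we call it an \emph{interior cutoff}. Let $\varrho_\delta$ be a standard even mollifier on $\R^I$. Let $\Sh_aq$ be the image of a measure $q(\dd s,\dd z)$ under $s\mapsto s-a$.

\begin{lemma}\label{l:smooth}
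Let Assumption \ref{a:noise} hold. Let $\zeta$ be an $I$-cutoff, and let $q$ be the image of $\zeta(y)Q(\dd s,\dd y)$ under $(s,y)\mapsto(s,y_I)$. For $\delta,a\in(0,1]$,
\[
\|q-q*\varrho_\delta\|\le C_\zeta\Gamma\delta^{1/3},\qquad\|q-\Sh_aq\|\le C_\zeta\Gamma a^{1/8},
\]
where the convolution is in the space variable. For bounded $\Gamma$, the measures $q$ have uniformly integrable densities on $\R\times\R^I$.
\end{lemma}

\begin{proof}
Choose a smooth compactly supported function $\chi(y)=\prod_j\chi_j(y_j)$ equal to $1$ near $\supp\zeta$, with $\chi_j=0$ near $0$ for $j\in I$ and $\chi_j=1$ near $0$ for $j\notin I$. Put $Y=\chi(X)X_I$. By Lemma \ref{l:incr}, $\dd Y=G(X)\,\dd W+\dd A$. The matrix $G$ involves $\sigma_j$ only where $y_j$ is bounded away from $0$, so it is Lipschitz with compact support. When $X\in\supp\zeta$, we have $Y=X_I$, and $GG^\top(X)$ is uniformly positive definite. For $\e\le1$ and $s\ge\e$, let
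\[
Y^\e(s)=Y(s-\e)+G(X(s-\e))\,(W(s)-W(s-\e)).
\]
The variation bound on $A$, the It\^o isometry and \eqref{e:incr} for $G$ give
\[
\frac1L\int_\e^L\E|Y(s)-Y^\e(s)|\,\dd s\le C\Gamma\e+\Big(\int_0^\e C\Gamma a\,\dd a\Big)^{1/2}\le C\Gamma\e .
\]
Define $q^\e$ by $q^\e(f)=L^{-1}\E\int_\e^L\zeta(X(s-\e))f(s,Y^\e(s))\,\dd s$. Let $f$ be Borel with $|f|\le1$, and put $f_\delta=f*\varrho_\delta$. This function is $C/\delta$-Lipschitz in space. The last display and \eqref{e:incr} for $\zeta$ yield
\[
|q(f_\delta)-q^\e(f_\delta)|\le C\Gamma(\sqrt\e+\e/\delta).
\]
Given the past at time $s-\e$, the vector $Y^\e(s)$ is Gaussian. If $\zeta(X(s-\e))>0$, its covariance is at least $\e/C$ times the identity. Hence $|q^\e(f_\delta)-q^\e(f)|\le C\delta/\sqrt\e$.

With $\e=\delta^{4/3}$, both $q*\varrho_\delta$ and $q*\varrho_{\delta/2}$ are therefore within $C\Gamma\delta^{1/3}$ of $q^\e$. Summing over $\delta,\delta/2,\delta/4,\dots$ proves the first estimate. Uniform integrability follows because $q*\varrho_\delta$ has density at most $C\delta^{-|I|}$. (For $I=\emptyset$, $q$ itself has density at most $1$.)

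Finally, \eqref{e:incr} for $\zeta(X)$ and $Y$ gives $|q(f_\delta)-\Sh_aq(f_\delta)|\le C\Gamma\sqrt a/\delta$. Thus $\|q-\Sh_aq\|\le C\Gamma(\delta^{1/3}+\sqrt a/\delta)$. Take $\delta=a^{3/8}$.
\end{proof}

\section{The Abelian Limit}\label{s:abel}

This section uses Assumptions \ref{a:basic} and \ref{a:diss} only. A discounted value function solves an undiscounted problem with a modified reward; this observation is also used in \cite[Appendix A]{NZ}. We combine it with a convex interpolation, which avoids Mather measures.

Put $w_r=\hat V_r-\lambda_0/r-\ell$. By Fubini's theorem and \eqref{e:identity},
\begin{equation}\label{e:wr}
w_r(x)=\sup_{\vphi\in\A_x}\int_0^\infty re^{-rt}\big[R_\vphi(t)-\E\ell(X(t))\big]\,\dd t .
\end{equation}
This is the discounted value for the running reward $\pi-\lambda_0-r\ell$ and the seeding cost $\kappa$. As in Lemma \ref{l:bounded}, $w_r\in\K$ and $\osc w_r\le B$. Also $w_r\le B$, since $R_\vphi\le B$. For $\vphi\in\A_x$, set
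\[
H_r(t)=R_\vphi(t)+\E w_r(X(t))-r\int_0^t\E(w_r+\ell)(X(s))\,\dd s,\qquad H_r(0-)=w_r(x).
\]
The discounted reward up to time $t$, plus $e^{-rt}\E w_r(X(t))$, equals $w_r(x)+\int_{[0,t]}e^{-rs}\,\dd H_r(s)$. By dynamic programming it is nonincreasing, and it tends to the total discounted reward. Therefore
\begin{equation}\label{e:H}
H_r(t)\le w_r(x)\ \text{ always},\qquad H_r(t)\ge w_r(x)-\e e^{rt}\ \text{ if $\vphi$ is $\e$-optimal in \eqref{e:wr}}.
\end{equation}

\begin{lemma}\label{l:wr}
We have $\sup_{r>0}\|w_r\|<\infty$. If $L\ge1$, $r\le1/L$, and $\vphi$ is $r$-optimal in \eqref{e:wr}, then
\begin{equation}\label{e:wnear}
w_r(x)\le R_\vphi(s)+\E w_r(X(s))+CrL\quad(s\le L),\qquad R_\vphi(L)\ge-C .
\end{equation}
\end{lemma}

\begin{proof}
Choose a policy with $R_\vphi(t)\ge-B-1$. By \eqref{e:H} and Lemma \ref{l:regret},
\[
-2B-1\le rt\sup w_r+Cr(1+t).
\]
Dividing by $rt$ and letting $t\to\infty$ gives $\sup w_r\ge-C$, and the first claim follows. Then \eqref{e:wnear} follows from the second part of \eqref{e:H}, because $w_r+\ell\ge-C$.
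\end{proof}

\begin{proof}[Proof of Theorem \ref{t:abel}]
The functions $w_r$ are uniformly bounded and uniformly Lipschitz. Let $w\in\K$ be the locally uniform limit of $w_{r_k}$ for some sequence $r_k\downarrow0$. Passing to the limit in \eqref{e:H} gives, for every policy,
\begin{equation}\label{e:super}
R_\vphi(t)+\E w(X(t))\le w(x).
\end{equation}
Fix $k$ and $r<r_k$. Put $\theta=r/r_k$ and $\phi=(1-\theta)w+\theta w_{r_k}$. Add $1-\theta$ times \eqref{e:super} to $\theta$ times the inequality $H_{r_k}(t)\le w_{r_k}(x)$. This gives
\[
R_\vphi(t)+\E\phi(X(t))-r\int_0^t\E(w_{r_k}+\ell)(X(s))\,\dd s\le\phi(x).
\]
Integrate against $re^{-rt}\,\dd t$, and write $\nu=\int_0^\infty re^{-rt}\PP(X(t)\in\cdot\,)\,\dd t$. Then
\[
\int_0^\infty re^{-rt}\big[R_\vphi(t)-\E\ell(X(t))\big]\,\dd t\le\phi(x)+\nu(w_{r_k}-\phi).
\]
For policies that are $1$-optimal in \eqref{e:wr}, we have $\nu(\ell)\le B+\|w_r\|+1\le C$. Hence, for all $r<r_k$,
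\[
w_r(x)\le w(x)+|w_{r_k}(x)-w(x)|+\sup_{\nu(\ell)\le C}\nu(|w_{r_k}-w|),
\]
where the supremum is over probability measures. The last two terms tend to $0$ as $k\to\infty$, by tightness. So $\limsup_{r\downarrow0}w_r\le w$ for \emph{every} limit point $w$. There is therefore only one limit point.

By \eqref{e:super}, $S_sw\le w$ for all $s$. For the reverse inequality, fix $t$ and average \eqref{e:wnear} over $s\in[t,t+1]$, with $L=t+1$. Lemma \ref{l:regret} lets us replace $w_r$ by $w$ with an error that vanishes as $r\downarrow0$. Since $R_\vphi(s)+\E w(X(s))\le S_sw(x)\le S_tw(x)$ for $s\ge t$, we obtain $w\le S_tw$.
\end{proof}

\section{The Ces\`aro Limit}\label{s:cesaro}

In this section Assumptions \ref{a:basic} and \ref{a:noise} hold. For an orbit $(g_t)$ and $\Delta\in\R$, put
\[
M(t,\Delta)=\|g_{t+|\Delta|}-g_t\| .
\]
By nonexpansiveness, $M$ is nonincreasing in $t$, and
\begin{equation}\label{e:M}
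\|g_{t_1}-g_{t_2}\|\le M(t,t_1-t_2)\qquad\text{for }t_1,t_2\ge t .
\end{equation}

We say that a policy has an \emph{$(a,\gamma,\delta)$-overlap} if the following holds for some $I\subset\{1,\dots,d\}$. There is a measure $0\le Q'\le Q$, carried by $\{y_j\le\delta\text{ for all }j\notin I\}$, whose image $q'$ under $(s,y)\mapsto(s,y_I)$ satisfies
\[
\|q'\wedge\Sh_aq'\|\ge2\gamma .
\]
Here $a>0$, $0<\gamma\le\frac12$ and $\delta\ge0$. An overlap yields a discrete heat inequality for $M$ in the variable $\Delta$.

\begin{lemma}\label{l:exchange}
Suppose that every $L$-good policy has an overlap with parameters in a finite set $\mathcal T$. Then, for every orbit, every $t\ge0$ and every $\Delta\in\R$,
\begin{equation}\label{e:heat}
M(t+L,\Delta)\le\max_{(a,\gamma,\delta)\in\mathcal T}\Big\{(1-2\gamma)M(t,\Delta)+\gamma M(t,\Delta+a)+\gamma M(t,\Delta-a)+2\gamma\bar\kappa\delta\Big\}.
\end{equation}
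\end{lemma}

\begin{proof}
Let $t_1,t_2\ge t+L$ with $|t_1-t_2|=|\Delta|$. Take the policy given by Lemma \ref{l:compare} for $g_{t_1}(x)-g_{t_2}(x)$, and take its overlap. Disintegrate $Q'$ over $q'$, with kernel $K(s,z;\dd y)$. Let $\beta$ be the multiple of $q'\wedge\Sh_aq'$ that has mass $\gamma$, and define
\[
\nu(\dd s,\dd y,\dd y')=\int_z\beta(\dd s,\dd z)\,K(s,z;\dd y)\,K(s+a,z;\dd y').
\]
Let $Q_0$ and $Q_1$ be the images of $\nu$ under the maps to $(s,y)$ and $(s+a,y')$. Each is at most $Q'/2$. So $Q_2=Q-Q_0-Q_1$ is nonnegative and has mass $1-2\gamma$. Moreover $\max_i|y_i-y_i'|\le\delta$, $\nu$-almost everywhere. The integral in \eqref{e:compare} equals
\begin{align*}
\int\big[g_{t_1-s}(y)-g_{t_2-s}(y)\big]\,\dd Q_2
&+\int\big[g_{t_1-s}(y)-g_{t_2-s-a}(y')\big]\,\dd\nu\\
&+\int\big[g_{t_1-s-a}(y')-g_{t_2-s}(y)\big]\,\dd\nu .
\end{align*}
All the time indices are at least $t$. Replacing $y'$ by $y$ changes each of the last two integrands by at most $\bar\kappa\delta$. Now apply \eqref{e:M}, let $\e\downarrow0$, and take the supremum over $x$ and over both orders of $t_1,t_2$.
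\end{proof}

To use \eqref{e:heat}, we need the spatial error $\delta$ to be small compared with $a^2$. The next lemma achieves this however the policy behaves near the boundary.

\begin{lemma}\label{l:scales}
Fix $L\ge\max\{1,2B_1/\e_0\}$. For each $\e\in(0,1)$ there is a finite set $\mathcal T_\e$ of triples $(a,\gamma,\delta)$, all with $a\le\e$ and $\delta\le\e a^2$, such that every $L$-good policy has an overlap with parameters in $\mathcal T_\e$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:regret}, $L$-good policies have bounded $\Gamma$ and satisfy $Q([0,L]\times D)\ge p$. Put $p_0=p/((d+1)2^d)$ and $\Omega=(L+1)b^d$.

We define scales $1=\delta_0>\delta_1>\dots>\delta_{d+1}$ inductively. Given $\delta_k$, choose for each $I$ an $I$-cutoff equal to $1$ on $\{y\in D:y_i\ge\delta_k\text{ for }i\in I\}$. By Lemma \ref{l:smooth} there is $N_k\ge1$ such that the corresponding densities satisfy
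\begin{equation}\label{e:ui}
\int(q-N_k)^+\le p_0/2
\end{equation}
for all $I$ and all $L$-good policies. Set
\[
\gamma_k=\frac{p_0^2}{16\,\Omega N_k},\qquad n_k=\Big\lceil\frac1{2\gamma_k}\Big\rceil,\qquad\delta_{k+1}=\min\Big\{\frac{\delta_k}2,\frac{\e^3}{n_k^2}\Big\}.
\]
Let $\mathcal T_\e$ consist of the triples $(j\e/n_k,\gamma_k,\delta_{k+1})$ with $0\le k\le d$ and $1\le j\le n_k$. They satisfy $a\le\e$ and $\delta\le\e a^2$.

A point has only $d$ coordinates, so one of the $d+1$ intervals $[\delta_{k+1},\delta_k)$ contains none of them. Thus $D$ is covered by the sets
\[
D_{k,I}=\{y\in D:\ y_i\ge\delta_k\text{ for }i\in I,\ \ y_j<\delta_{k+1}\text{ for }j\notin I\}.
\]
Given an $L$-good policy, choose $k$ and $I$ so that the restriction $Q'$ of $Q$ to $[0,L]\times D_{k,I}$ has mass at least $p_0$. Its image satisfies $q'\le q$. By \eqref{e:ui}, the density $f=\min\{q',N_k\}$ has $p_0/2\le\int f\le1$.

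Write $n=n_k$, and let $f_j(s,z)=f(s-j\e/n,z)$ for $1\le j\le n$. These functions vanish outside $[0,L+1]\times[0,b]^I$, which has volume at most $\Omega$. By the Cauchy--Schwarz inequality and the bound $f_if_j\le N_k(f_i\wedge f_j)$,
\[
\Big(\frac{np_0}2\Big)^2\le\Omega\int\Big(\sum_jf_j\Big)^2\le\Omega N_k\Big(n+n^2\max_{i\ne j}\int f_i\wedge f_j\Big).
\]
So $\int f_i\wedge f_j\ge4\gamma_k-1/n\ge2\gamma_k$ for some $i\ne j$. This is the required overlap, with $a=|i-j|\e/n$.
\end{proof}

\begin{prop}\label{p:zerotwo}
As $t\to\infty$, $\|v_{t+\Delta}-v_t\|\to0$, uniformly for $\Delta$ in bounded sets.
\end{prop}

\begin{proof}
For the orbit $(v_t)$, let $M_\infty(\Delta)=\lim_{t\to\infty}M(t,\Delta)$. By Lemma \ref{l:bounded}, the convergence is locally uniform, and $M_\infty$ is bounded and Lipschitz. Let $t\to\infty$ in \eqref{e:heat} with $\mathcal T=\mathcal T_\e$. For every $\Delta$ and $\e$, we find $a\in(0,\e]$ such that
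\[
M_\infty(\Delta+a)+M_\infty(\Delta-a)-2M_\infty(\Delta)\ge-2\bar\kappa\e a^2 .
\]
Fix $\theta>0$. At every point, the function $M_\infty(\Delta)+\theta\Delta^2$ then has strictly positive second differences with arbitrarily small steps. So its difference with an affine function has no local maximum. It therefore lies below its chords. Letting $\theta\downarrow0$ shows that $M_\infty$ is convex on $\R$. A bounded convex function on $\R$ is constant, and $M_\infty(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cesaro}]
(i) Take $L$ as in Lemma \ref{l:scales}. By Proposition \ref{p:zerotwo}, we may replace $v_{t-s}-v_{t'-s}$ by $v_t-v_{t'}$ in \eqref{e:compare}, with an error that tends to $0$ as $t,t'\to\infty$. Since $m_{\vphi,L}(D)\ge p$,
\[
\|v_t-v_{t'}\|\le\sup_D|v_t-v_{t'}|+(1-p)\|v_t-v_{t'}\|+o(1).
\]
By the Arzel\`a--Ascoli theorem, $v_{t_n}$ converges uniformly on $D$ for some $t_n\to\infty$. The last inequality shows that it converges uniformly on $\St$, to some $v\in\K$ with $\|v\|\le B$. Proposition \ref{p:zerotwo} gives $S_sv=\lim_nv_{t_n+s}=v$ for every $s$. Finally, $\|v_t-v\|\le\|v_{t_n}-v\|$ for $t\ge t_n$, so $v_t\to v$.

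(ii) Define the \emph{loss} of $\vphi\in\A_x$ by
\begin{equation}\label{e:loss}
\Loss_\vphi(t)=v(x)-R_\vphi(t)-\E v(X(t)).
\end{equation}
It is nonnegative and nondecreasing, by \eqref{e:dpp}. Since $S_1v=v$, we can concatenate nearly optimal policies on the intervals $[n,n+1]$, with summable errors, so that $\Loss_\vphi(\infty)\le\e/3$. By Lemma \ref{l:regret}, $\E|\xi(t)|$ then grows at most linearly. Choose $N$ with $\|v_N-v\|\le\e/3$. For $T\ge N$, \eqref{e:identity} gives
\begin{align*}
J_{T-N}(\vphi)+\E V_N(X(T-N))&=\lambda_0T+\ell(x)+R_\vphi(T-N)+\E v_N(X(T-N))\\
&\ge\lambda_0T+\ell(x)+v(x)-2\e/3\ \ge\ V_T(x)-\e .
\end{align*}
The function $R_\vphi$ is bounded. Under Assumption \ref{a:diss}, the proof of Lemma \ref{l:regret} on $[t-1,t]$ bounds $\E|\xi(t)-\xi(t-1)|$ and $\int_{t-1}^t\E|X(s)|\,\dd s$ uniformly in $t$. For $s\in[t-1,t]$,
\[
\E\ell(X(t))\le\E\ell(X(s))+C+c_1\cdot\E[\xi(t)-\xi(s)].
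\]
Averaging over $s$ shows that $\E\ell(X(t))$ is bounded. By \eqref{e:identity}, so is $J_t(\vphi)-\lambda_0t$.
\end{proof}

\section{Exponential Convergence and the Turnpike Property}\label{s:rate}

Assumptions \ref{a:basic}--\ref{a:diss} hold throughout this section.

\begin{lemma}\label{l:doeblin}
\begin{itemize}
\item[(a)] Let $(\vphi_n,T_n)$ be asymptotically optimal, and put $m_n=m_{\vphi_n,T_n}$. Then $(m_n)$ is tight. If $m_n\to m$ weakly, then $\|\zeta m_n-\zeta m\|\to0$ for every interior cutoff $\zeta$. In particular, \eqref{e:unique} implies $\|m_n-m\|\to0$.
\item[(b)] If \eqref{e:overlap} holds, there are an interior cutoff $\zeta$ and constants $\gamma\in(0,1)$ and $L_0\ge1$ such that
\[
\|\zeta m_{\vphi,T}\wedge\zeta m_{\vphi',T'}\|\ge\gamma
\]
whenever $T,T'\ge L_0$, $R_\vphi(T)\ge-\gamma T$ and $R_{\vphi'}(T')\ge-\gamma T'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Lemma \ref{l:regret} gives tightness and a bound on $\Gamma$. By Lemma \ref{l:smooth}, $\|\zeta m_n-(\zeta m_n)*\varrho_\delta\|\le C\delta^{1/3}$. For fixed $\delta$, the densities $(\zeta m_n)*\varrho_\delta$ converge in $L^1$ by dominated convergence. So $(\zeta m_n)$ is Cauchy in total variation.

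(b) Let $\zeta_n\uparrow\mathbf 1_{\St^\circ}$ be interior cutoffs. Suppose that the assertion fails for every triple $(\zeta_n,1/n,n)$. We obtain two asymptotically optimal sequences with $\|\zeta_nm_n\wedge\zeta_nm_n'\|<1/n$. Along a subsequence, $m_n$ and $m_n'$ converge to some $m,m'\in\M$. By (a), $\zeta_km\wedge\zeta_km'=0$ for every $k$. This contradicts \eqref{e:overlap}.
\end{proof}

\begin{prop}\label{p:exp}
If \eqref{e:overlap} holds, there are $C,\beta>0$ such that every orbit satisfies
\[
\osc(g_t-v)\le Ce^{-\beta t}\osc(g_0-v).
\]
\end{prop}

\begin{proof}
Put $\omega(t)=\osc(g_t-v)$. Since $v$ is a fixed point,
\begin{equation}\label{e:nested}
\inf(g_t-v)\le g_{t'}-v\le\sup(g_t-v)\qquad\text{for }t'\ge t .
\end{equation}
So $\omega$ is nonincreasing and $M(t,\Delta)\le\omega(t)$.

Fix $L\ge\max\{L_0,B_1/\gamma\}$. By Lemma \ref{l:doeblin}(b), every $L$-good policy has $\|\zeta Q\|\ge\gamma$. By the second estimate of Lemma \ref{l:smooth}, there is $a_0>0$ such that every $L$-good policy has an $(a,\gamma/4,0)$-overlap for each $a\le a_0$.

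Let $j=\lceil L/a_0\rceil$. Consider the random walk on $\mathbb Z$ that starts at $j$, moves by $+1$ or $-1$ with probability $\gamma/4$ each, and otherwise stays put. Let $p_n$ be the probability that it avoids $0$ for $n$ steps. Then $p_n\to0$. Given $\Delta\in(0,L]$, iterate \eqref{e:heat} with $a=\Delta/j$, using $M(\cdot,0)=0$. This gives
\[
M(t+nL,\Delta)\le p_n\,\omega(t),\qquad0\le\Delta\le L .
\]
Let $t'=t+(n+1)L$ and $z=g_{t'}-v$. Apply Lemma \ref{l:compare} to $(g_t)$ and the constant orbit $v$, in both orders. For any $x,x'$, there are $L$-good policies $\vphi,\vphi'$ with
\[
z(x)-z(x')\le2\e+2p_n\omega(t)+m_{\vphi,L}(z)-m_{\vphi',L}(z).
\]
By Lemma \ref{l:doeblin}(b), the last difference is at most $(1-\gamma)\osc z$. Hence $\omega(t')\le2p_n\omega(t)/\gamma$. Choose $n$ with $p_n\le\gamma/4$ and iterate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:generic}(i)]
For the orbit $(v_t)$, letting $t'\to\infty$ in \eqref{e:nested} gives $\|v_t-v\|\le\osc(v_t-v)$. The exponential bound now follows from Proposition \ref{p:exp}.

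For the second claim, let $z=w_r-v$. Fix a large $L$, and let $r\le1/L$. Take $\vphi\in\A_x$ as in Lemma \ref{l:wr}. By \eqref{e:wnear} and $\Loss_\vphi\ge0$,
\[
z(x)\le m_{\vphi,L}(z)+CrL .
\]
Take $\vphi'\in\A_{x'}$ with $\Loss_{\vphi'}(L)\le r$. The first part of \eqref{e:H} and Lemma \ref{l:regret} give
\[
z(x')\ge m_{\vphi',L}(z)-CrL .
\]
Both policies have $R(L)\ge-C$. So Lemma \ref{l:doeblin}(b) applies if $L$ was chosen large enough, and it yields $\gamma\osc z\le2CrL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:generic}(ii)]
Fix a Lipschitz function $F$ with compact support and $|F|\le1$. For $k\in L^1(0,\infty)$ and $0<\e\le1$, define
\[
P_\e k(x)=\sup_{\vphi\in\A_x}\Big\{\int_0^\infty k(t)\,\E F(X(t))\,\dd t-\frac{\Loss_\vphi(\infty)}\e\Big\},\qquad Pk=\lim_{\e\downarrow0}P_\e k .
\]
The limit is monotone. Policies with arbitrarily small total loss exist from every point, so $\|P_\e k\|\le\|k\|_{L^1}$. An initial jump shows that $v+\e P_\e k\in\K$. The map $k\mapsto Pk(x)$ is positively homogeneous. It is subadditive because $P_\e(k+k')\le P_{2\e}k+P_{2\e}k'$. Therefore
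\[
\mathcal N(k)=m\big(Pk+P(-k)\big)
\]
is a continuous seminorm on $L^1(0,\infty)$.

\emph{Step 1: $\mathcal N=0$.} The functions $k(t)=\alpha e^{-\alpha t}$, $\alpha>0$, span a dense subspace, so it is enough to treat one of them. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the points of an independent Poisson process of rate $\alpha$. At each time $\tau_j$, start afresh with a policy that is $\e$-optimal for $P_\e k(X(\tau_j-))$. Such policies can be chosen using a fine countable grid, and each has total loss at most $3\e$. The resulting policy $\vphi^\e$ has loss at most $3\e(1+\alpha T)$ on $[0,T]$. Take $T=1/\e$ and $m_\e=m_{\vphi^\e,T}$. By Lemma \ref{l:doeblin}(a), $\|m_\e-m\|\to0$ as $\e\downarrow0$.

The gaps $\tau_{j+1}-\tau_j$ are exponential with rate $\alpha$, and $P_\e k\ge Pk$. Hence
\[
\E\sum_{j:\tau_j\le T}\int_{\tau_j}^{\tau_{j+1}}F(X(t))\,\dd t\ \ge\ \frac1\alpha\,\E\sum_{j:\tau_j\le T}\big[Pk(X(\tau_j-))-\e\big].
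\]
The left side is $Tm_\e(F)+O(1)$. By the compensation formula for the Poisson process, the right side is $Tm_\e(Pk)+O(1)$. Since $Pk$ is bounded and Borel, we conclude that $m(Pk)\le m(F)$. The same argument for $-F$ gives $m(P(-k))\le-m(F)$. Thus $\mathcal N(k)=0$.

\emph{Step 2: convergence of $\E F(X_n(t))$.} Let $0<\delta\le1$ and $k_t=\delta^{-1}\mathbf 1_{[t,t+\delta]}$. Dynamic programming gives
\[
v+\e P_\e(\pm k_t)=S_t\big(v+\e P_\e(\pm k_0)\big).
\]
By Proposition \ref{p:exp}, $\osc P_\e(\pm k_t)\le Ce^{-\beta t}$, uniformly in $\e$. Put $p^\pm=\sup P_\e(\pm k_t)$. By Step 1, we can choose first $t$ and then $\e$ so that $p^++p^-\le\delta$.

Take any policy and any $s\ge0$. Condition on the past at time $s$, and continue the policy after time $s+t+\delta$ with arbitrarily small further loss. The definition of $P_\e$ gives
\[
\pm\frac1\delta\int_0^\delta\E F(X(s+t+a))\,\dd a\le p^\pm+\frac{\Loss_\vphi(s+t+\delta)-\Loss_\vphi(s)}\e .
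\]
For $\vphi=\vphi_n$, the integral of the last term over $s\in[0,T_n-t-\delta]$ is at most $(t+\delta)\Loss_{\vphi_n}(T_n)/\e=o(T_n)$. We remove the average over $a$ by \eqref{e:incr}, and obtain
\[
\limsup_{n\to\infty}\frac1{T_n}\int_0^{T_n}|\E F(X_n(s))-p^+|\,\dd s\le C\sqrt\delta .
\]
The time average of $\E F(X_n(s))$ tends to $m(F)$, so $|p^+-m(F)|\le C\sqrt\delta$. Since $\delta$ is arbitrary,
\begin{equation}\label{e:weakturn}
\frac1{T_n}\int_0^{T_n}|\E F(X_n(s))-m(F)|\,\dd s\to0 .
\end{equation}

\emph{Step 3: total variation.} Let $m_{n,s}$ be the law of $X_n(s)$, and let $\zeta$ be an interior cutoff. Apply \eqref{e:weakturn} to multiples of $\zeta\varrho_\delta(y-\cdot)$ and integrate in $y$. This shows that the time average of $\|(\zeta m_{n,s}-\zeta m)*\varrho_\delta\|$ tends to $0$. By Lemma \ref{l:smooth}, and its limiting form for $\zeta m$, removing the mollifier costs at most $C\delta^{1/3}$. The time average of $m_{n,s}(1-\zeta)$ tends to $m(1-\zeta)$. Let $\delta\downarrow0$ and then $\zeta\uparrow\mathbf 1_{\St^\circ}$.
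\end{proof}

\begin{proof}[Proof of Theorem \ref{t:generic}(iii)]
For $f\in C_0(\St)$, the reward $h+f$ satisfies our assumptions. Let $\Lambda(f)$ and $\M_f$ be the corresponding $\lambda_0$ and $\M$. As the limit of $V_T/T$, the function $\Lambda$ is convex, nondecreasing and $1$-Lipschitz. Its subgradients are therefore subprobability measures on $\St$. Using an asymptotically optimal sequence for $h+f$ in the problem with reward $h+f'$ shows that
\[
\Lambda(f')\ge\Lambda(f)+m(f'-f)\qquad\text{for }m\in\M_f .
\]
So $\M_f\subset\partial\Lambda(f)$. By Mazur's theorem \cite[Theorem 1.20]{Phelps}, a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. On that set, $\M_f$ is a single point.

To exclude mass on the boundary, we first prove the following claim. For every $T$ there is $\vphi\in\A_0$ with $R_\vphi(T)\ge-B-1$ and $X(t)\in\St^\circ$ for $0\le t<T$.

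Start with a policy that has $R(T)\ge-B-\frac13$. Replace it by rest from the time it would leave a large ball. This costs at most $\frac13$, and makes $X$ bounded. Let $Z$ start at $(\delta,\dots,\delta)$ and solve
\[
\dd Z=[\mu(X+Z)-\mu(X)]\,\dd t+[\sigma(X+Z)-\sigma(X)]\,\dd W,
\]
resetting $Z$ to its starting point whenever it leaves $(\delta/2,2\delta)^d$. By the local Lipschitz property, the coefficients of $Z/\delta$ are bounded uniformly in $\delta\le1$. So is the expected number of resets on $[0,T]$. Thus $X+Z$ is a state process in $\St^\circ$ whose extra seeding cost is $O(\delta)$. Since $\pi$ is continuous, the claim follows by taking $\delta$ small.

Let $E_j=[0,j]^d\setminus\St^\circ$ and
\[
O_j=\{f:\ m(E_j)<1/j\text{ for all }m\in\partial\Lambda(f)\}.
\]
The set $O_j$ is open. Indeed, if $f_n\to f$, then weak$^*$ limits of subgradients at $f_n$ are subgradients at $f$, and $m\mapsto m(E_j)$ is upper semicontinuous because $E_j$ is compact.

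We show that $O_j$ is dense. After renaming $h$, it is enough to approximate $f=0$. Fix $\theta>0$, and take $\psi_n\in C_c(\St)$ with $\psi_n\le1$ and $\psi_n\downarrow\mathbf 1_{E_j}$. Apply the inequality $v_T(0)\le0$ from the proof of Lemma \ref{l:bounded} to the reward $h-\theta\psi_n$ and the policy of the claim. We get
\[
T\Lambda(-\theta\psi_n)\ge\lambda_0T-B-1-\theta\,\E\int_0^T\psi_n(X(t))\,\dd t .
\]
Letting $n\to\infty$ and then $T\to\infty$ shows that $\Lambda(-\theta\psi_n)\to\Lambda(0)$. Every $m\in\partial\Lambda(-\theta\psi_n)$ satisfies $\theta m(E_j)\le\Lambda(0)-\Lambda(-\theta\psi_n)$. So $-\theta\psi_n\in O_j$ for large $n$. By Baire's theorem, \eqref{e:unique} holds on a dense $G_\delta$ set.

Since \eqref{e:unique} implies \eqref{e:overlap}, it remains to show that \eqref{e:overlap} is an open condition. Suppose it holds for $h$. Take $\gamma,\zeta$ from Lemma \ref{l:doeblin}(b), and let $\|f\|<\gamma/2$. A sequence that is asymptotically optimal for $h+f$ eventually satisfies $R_{\vphi_n}(T_n)\ge-\gamma T_n$ for the reward $h$. Parts (a) and (b) of that lemma give $\|\zeta m\wedge\zeta m'\|\ge\gamma$ for all $m,m'\in\M_f$.
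\end{proof}

\section{Lotka--Volterra and Geometric Brownian Models}\label{s:models}

In both examples below, $\sigma(x)=\operatorname{diag}(x)\Sigma$ with $\Sigma\Sigma^\top$ positive definite, and $h$ is continuous and nonnegative. All our assumptions hold, including the Lipschitz condition of Theorem \ref{t:generic}(iii).

\begin{example}
Let $\mu_i(x)=x_i(b_i-\sum_j\alpha_{ij}x_j)$ and $h(x)=o(|x|^2)$ at infinity. Suppose that
\[
\sum_{i,j}c_{1,i}\,\alpha_{ij}x_ix_j>0\qquad\text{on }\St\setminus\{0\}.
\]
This holds if $\alpha_{ii}>0$ and $c_{1,i}\alpha_{ij}+c_{1,j}\alpha_{ji}\ge0$ for all $i,j$. It covers all self-limited competitive systems, and all self-limited food webs in which predation does not raise the total market value of the stock. The Verhulst--Pearl model of \cite{KXYZ} has this form with $d=1$.
\end{example}

\begin{example}
Let $\mu_i(x)=-\delta_ix_i$ with $\delta_i>0$, and let $h(x)=o(|x|)$ at infinity. This is reversible investment in $d$ depreciating goods. It contains the geometric Brownian model with negative drift in \cite{KXYZ}. The profit $h$ may have increasing returns on any bounded range.
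\end{example}

\subsection{Case Study: Noise Vanishing on a Circle}

The following predator--prey model shows that Assumption \ref{a:noise} cannot be dropped from Theorem \ref{t:cesaro}. It also shows that the Abelian expansion does not imply the Ces\`aro expansion.

Let $d=2$, $c_1=(1,1)$, $c_2=(3,3)$, $c=(2,2)$ and $\bar x=(1,1)$. Let $\mathcal C$ be the circle of radius $\frac12$ about $\bar x$. Write $\mathsf J(y_1,y_2)=(-y_2,y_1)$ and $\mu^0(x)=\mathsf J(x-\bar x)$. Choose smooth functions $\chi,\chi_1$ with values in $[0,1]$ and compact support in $\St^\circ$, such that $\chi_1=1$ on $\mathcal C$ and $\chi=1$ on $\supp\chi_1$. Put
\[
\mu(x)=\chi(x)\mu^0(x)-(1-\chi(x))x,\qquad\sigma(x)=\tanh\big(|x-\bar x|^2-\tfrac14\big)\operatorname{diag}(x).
\]
Outside $\supp\chi$ we have $c\cdot\mu+|\mu-\mu^0|\le\sqrt2$. So we can fix a constant $H\ge\sup(c\cdot\mu+|\mu-\mu^0|)$. The smooth function $h=\chi_1(H-c\cdot\mu)$ then satisfies
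\begin{equation}\label{e:hbound}
0\le h\le H-c\cdot\mu-|\mu-\mu^0| .
\end{equation}
Assumptions \ref{a:basic} and \ref{a:diss} hold, and Assumption \ref{a:noise} fails only on $\mathcal C$.

\begin{prop}
In this model $\lambda_0=H$, and $\hat V_r-\lambda_0/r$ converges as $r\downarrow0$. For $x\in\mathcal C$, $V_T(x)-\lambda_0T$ has no limit as $T\to\infty$.
\end{prop}

\begin{proof}
Let $x\in\mathcal C$. Without control, the state follows $x(t)=\bar x+e^{t\mathsf J}(x-\bar x)$. Waiting until $T$ and then harvesting everything gives
\[
V_T(x)\ge HT+c\cdot x-x_1(T)-x_2(T).
\]
For an upper bound, let $n(t)$ be the unit vector with $n'=\mathsf Jn$ and $n(T)=-x(T)/|x(T)|$. Set $\phi(t,y)=c\cdot y+n(t)\cdot(y-\bar x)$. This function is affine in $y$, its gradient lies in $[1,3]^2$, and by \eqref{e:hbound},
\[
\partial_t\phi+\mu\cdot\nabla\phi+h=c\cdot\mu+n\cdot(\mu-\mu^0)+h\le H .
\]
It\^o's formula gives $J_T(\vphi)\le HT+\phi(0,x)-\E\phi(T,X(T))$ for every policy. Now $\phi(T,\cdot)\ge-n(T)\cdot\bar x$ on $\St$, and $n(0)\cdot(x-\bar x)=n(T)\cdot(x(T)-\bar x)$. Therefore
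\[
V_T(x)\le HT+c\cdot x-|x(T)| .
\]
By Lemma \ref{l:bounded}, $\lambda_0=H$. Since $x(T)$ runs around $\mathcal C$,
\[
\liminf_{T\to\infty}\,[V_T(x)-HT]\le c\cdot x-\sqrt2-\tfrac12<c\cdot x-2+\tfrac{\sqrt2}2\le\limsup_{T\to\infty}\,[V_T(x)-HT].
\]
The discounted values converge by Theorem \ref{t:abel}.
\end{proof}

\end{document}
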